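# A short convergence proof for the parameterized SHSS iteration method for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parameterized single-step Hermitian and skew-Hermitian splitting (P-SHSS) iteration for $(W+\mathrm iT)x=b$, where $W$ and $T$ are nonzero real symmetric positive semi-definite matrices and at least one is positive definite. Zeng and Ma gave three conditions on the parameter $\omega>0$, each of which ensures convergence for every shift $\alpha>0$. We prove their theorem in a few lines from one scalar formula for the eigenvalues, with no estimate of a matrix norm. The formula also gives their comparison of spectral radius bounds (for positive definite $W$) and their quasi-optimal parameter. With a limiting argument, it identifies exactly those $\omega$ for which every $\alpha>0$ gives convergence.

**Keywords:** Complex symmetric linear system; Hermitian and skew-Hermitian splitting; Rayleigh quotient; Convergence analysis

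## 1. Introduction

Discretized wave and time-dependent problems often require the solution of

$$Ax\equiv(W+\mathrm iT)x=b,\qquad b\in\mathbb C^n. \tag{1.1}$$

Throughout, $W,T\in\mathbb R^{n\times n}$ are nonzero, symmetric and positive semi-definite, and at least one of them is positive definite.

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [1] solves two shifted systems in each step. Bai, Benzi and Chen [2] modified it so that both systems have real coefficient matrices. Li and Wu [3] kept only the Hermitian half-step. For (1.1) with $W$ positive definite, their single-step (SHSS) method is

$$(\alpha I+W)x^{(k+1)}=(\alpha I-\mathrm iT)x^{(k)}+b;$$

see also [4]. Hezari, Edalatpour and Salkuyeh [5] preconditioned (1.1) by the scalar $\omega-\mathrm i$, which gives

$$(\omega-\mathrm i)A=(\omega W+T)+\mathrm i(\omega T-W).$$

Zeng and Ma [6] applied the SHSS method to this matrix.

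**Algorithm 1.1.** The P-SHSS iteration method.

Fix $\alpha>0$, $\omega>0$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,2,\dots$, solve

$$(\alpha I+\omega W+T)x^{(k+1)}=\big(\alpha I-\mathrm i(\omega T-W)\big)x^{(k)}+(\omega-\mathrm i)b. \tag{1.2}$$

Setting $\alpha=0$ in (1.2) gives the scale-splitting (SCSP) method [7]. Later single-step methods include those of Xiao, Wang and Yin [8], Wang, Xiao and Zheng [9], and Li and Ma [10].

The convergence theorem [6, Theorem 2.3] lists three conditions on $\omega$ under which every $\alpha>0$ is admissible. Its proof, the only one known to us, has three stages. It imports from [3,4] a bound on the spectral radius, together with a criterion for that bound to be less than one. It then estimates two auxiliary eigenvalue problems, for $\omega W+T$ and for $\omega T-W$. Finally it compares the estimates on two ranges of $\omega$.

We work instead with an eigenvector of the iteration matrix itself. The eigenvalue is then a quotient of two explicit numbers, and convergence follows from $\alpha^2+h^2<(\alpha+h)^2$ for $\alpha,h>0$. The imported bound and both auxiliary eigenvalue problems disappear. The whole proof consists of Lemma 2.1, the inequalities (2.2), and the three identities (2.5).

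Pairing an eigenvalue equation with its eigenvector is a classical device, used for HSS preconditioners in [11], for example. The quantities $p,q,r$ below come from [6]. We have not compared our argument in detail with the proofs in [8–10], and we claim no priority for the formula in Lemma 2.1 or for the sufficiency part of Theorem 2.6.

Section 2 contains all the proofs. Theorems 2.3–2.5 are the three theorems of [6], with the same numbers, and Theorem 2.6 is the exact criterion. Section 3 applies that criterion to a test problem, and Section 4 concludes.

## 2. Convergence analysis

The iteration matrix of (1.2) is

$$M(\alpha,\omega)=(\alpha I+\omega W+T)^{-1}\big(\alpha I-\mathrm i(\omega T-W)\big).$$

The fixed points of (1.2) are the solutions of (1.1). Convergence always means convergence from every initial guess, which is equivalent to $\rho(M(\alpha,\omega))<1$.

Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $W$, and $\sigma_{\min},\sigma_{\max}$ those of $T$. Put

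$$p=\omega\sigma_{\max}-\lambda_{\min},\qquad q=\lambda_{\max}-\omega\sigma_{\min},\qquad r=\omega\lambda_{\min}+\sigma_{\min}. \tag{2.1}$$

For a unit vector $z\in\mathbb C^n$, define the real numbers

$$h(z)=z^*(\omega W+T)z,\qquad s(z)=z^*(\omega T-W)z.$$

Since $z^*Wz\in[\lambda_{\min},\lambda_{\max}]$ and $z^*Tz\in[\sigma_{\min},\sigma_{\max}]$, we have

$$h(z)\ge r>0,\qquad -q\le s(z)\le p. \tag{2.2}$$

**Lemma 2.1.** *Every eigenvalue of $M(\alpha,\omega)$ has the form*

$$\mu=\frac{\alpha-\mathrm i\,s(z)}{\alpha+h(z)} \tag{2.3}$$

*for some unit vector $z$. If $|s(z)|\le h(z)$ for all unit vectors $z$, then the P-SHSS method converges for every $\alpha>0$.*

**Proof.** Let $z$ be a unit eigenvector for $\mu$. Multiplying

$$\big(\alpha I-\mathrm i(\omega T-W)\big)z=\mu(\alpha I+\omega W+T)z$$

on the left by $z^*$ gives (2.3). If $|s|\le h$, then $\alpha^2+s^2\le\alpha^2+h^2<(\alpha+h)^2$, so $|\mu|<1$. □

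The next lemma recovers the bound of [3,4]. It is needed only for Theorems 2.4 and 2.5, which are statements about that bound. With $z$ ranging over unit vectors, write

$$\tilde\lambda=\min_z h(z),\qquad \tilde\sigma=\max_z|s(z)|,\qquad \kappa(\omega)=\frac{\max\{p,q\}}{r},\qquad g(t)=\frac{t}{\sqrt{1+t^2}}.$$

Thus $\tilde\lambda$ is the least eigenvalue of $\omega W+T$, and $\tilde\sigma$ is the spectral radius of $\omega T-W$. The function $g$ is strictly increasing.

**Lemma 2.2.** *We have $\rho(M(\alpha,\omega))\le\delta(\alpha,\omega):=\sqrt{\alpha^2+\tilde\sigma^2}\big/(\alpha+\tilde\lambda)$, and*

$$\delta^*(\omega):=\inf_{\alpha>0}\delta(\alpha,\omega)=g(\tilde\sigma/\tilde\lambda)\le g(\kappa(\omega)). \tag{2.4}$$

*If $\tilde\sigma>0$, the infimum is attained at $\alpha=\tilde\sigma^2/\tilde\lambda$.*

**Proof.** The bound on $\rho$ follows from (2.3). The infimum is read off from

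$$\delta(\alpha,\omega)^2=\frac{\tilde\sigma^2}{\tilde\lambda^2+\tilde\sigma^2}+\frac{(\alpha\tilde\lambda-\tilde\sigma^2)^2}{(\alpha+\tilde\lambda)^2(\tilde\lambda^2+\tilde\sigma^2)},$$

where we let $\alpha\to0$ if $\tilde\sigma=0$. The inequality in (2.4) follows from (2.2). □

We now prove the convergence theorem.

**Theorem 2.3** ([6]). *Set*

$$\bar\omega=\frac{\lambda_{\min}+\lambda_{\max}}{\sigma_{\min}+\sigma_{\max}},\qquad \omega_1=\frac{\lambda_{\min}+\sigma_{\min}}{\sigma_{\max}-\lambda_{\min}},\qquad \omega_2=\frac{\lambda_{\max}-\sigma_{\min}}{\lambda_{\min}+\sigma_{\min}},$$

*where $\omega_1$ is used only when $\lambda_{\min}<\sigma_{\max}$. Suppose that $\omega>0$ satisfies one of the following conditions:*

1. *$\lambda_{\min}\ge\sigma_{\max}$ and $\omega\ge\bar\omega$;*
2. *$\lambda_{\min}<\sigma_{\max}$ and $\bar\omega\le\omega\le\omega_1$;*
3. *$\omega_2\le\omega<\bar\omega$.*

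*Then the P-SHSS method converges for every $\alpha>0$.*

**Proof.** By (2.1),

$$\begin{aligned}
p-q&=(\sigma_{\min}+\sigma_{\max})(\omega-\bar\omega),\\
r-p&=\lambda_{\min}+\sigma_{\min}-\omega(\sigma_{\max}-\lambda_{\min}),\\
r-q&=(\lambda_{\min}+\sigma_{\min})(\omega-\omega_2).
\end{aligned}\tag{2.5}$$

So conditions 1 and 2 each give $q\le p\le r$, and condition 3 gives $p<q\le r$. By (2.2), $|s(z)|\le r\le h(z)$ for every unit vector $z$, and Lemma 2.1 applies. □

For positive definite $W$, the proofs of Lemmas 2.1 and 2.2 also apply to the SHSS method, with $h(z)=z^*Wz$ and $s(z)=z^*Tz$. Its minimal bound is therefore $g(\sigma_{\max}/\lambda_{\min})$. The next theorem compares the two bounds.

**Theorem 2.4** ([6]). *Let $W$ be positive definite, and let $\omega>0$ satisfy*

$$\omega>\frac{\lambda_{\min}\lambda_{\max}-\sigma_{\min}\sigma_{\max}}{\lambda_{\min}(\sigma_{\min}+\sigma_{\max})}.$$

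*Then $\delta^*(\omega)<\sigma_{\max}\big/\sqrt{\lambda_{\min}^2+\sigma_{\max}^2}$.*

**Proof.** Both of the numbers

$$\begin{aligned}
\sigma_{\max}r-\lambda_{\min}p&=\lambda_{\min}^2+\sigma_{\min}\sigma_{\max},\\
\sigma_{\max}r-\lambda_{\min}q&=\omega\lambda_{\min}(\sigma_{\min}+\sigma_{\max})-(\lambda_{\min}\lambda_{\max}-\sigma_{\min}\sigma_{\max})
\end{aligned}$$

are positive. Hence $\kappa(\omega)<\sigma_{\max}/\lambda_{\min}$, and (2.4) gives the claim. □

In [6], the quasi-optimal $\omega$ is the one that maximizes the lower estimate $1/\kappa(\omega)$ of $\tilde\lambda/\tilde\sigma$. Equivalently, it minimizes the last member of (2.4). It is not asserted to minimize the spectral radius itself.

**Theorem 2.5** ([6]). *The quasi-optimal parameter is $\bar\omega$. That is, $\bar\omega$ is the unique minimizer of $g(\kappa(\omega))$ over $\omega>0$.*

**Proof.** Since $\lambda_{\min}>0$ or $\sigma_{\min}>0$,

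$$\frac{d}{d\omega}\frac pr=\frac{\lambda_{\min}^2+\sigma_{\min}\sigma_{\max}}{r^2}>0,\qquad \frac{d}{d\omega}\frac qr=-\frac{\sigma_{\min}^2+\lambda_{\min}\lambda_{\max}}{r^2}<0.$$

The maximum of a strictly increasing and a strictly decreasing function is least exactly where they meet. By (2.5), these two meet at $\bar\omega$. □

Finally, the hypothesis of Lemma 2.1 is also necessary.

**Theorem 2.6.** *Fix $\omega>0$. The P-SHSS method converges for every $\alpha>0$ if and only if both matrices*

$$(\omega-1)W+(\omega+1)T\qquad\text{and}\qquad(\omega+1)W-(\omega-1)T \tag{2.6}$$

*are positive semi-definite. In particular, this always holds for $\omega=1$.*

**Proof.** The quadratic forms of these matrices are $h+s$ and $h-s$, so sufficiency is Lemma 2.1.

Conversely, suppose that $\rho(M(\alpha,\omega))<1$ for all $\alpha>0$. Put $H=\omega W+T$, which is positive definite, and $B=\omega T-W$. As $\alpha\to0$, the matrix $M(\alpha,\omega)$ tends to $-\mathrm iH^{-1}B$. By continuity of the spectral radius, $\rho(H^{-1}B)\le1$. The real symmetric matrix $C=H^{-1/2}BH^{-1/2}$ is similar to $H^{-1}B$, so its eigenvalues lie in $[-1,1]$. Hence the matrices $H\pm B=H^{1/2}(I\pm C)H^{1/2}$ are positive semi-definite, and they are the matrices in (2.6). □

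The criterion is thus $\rho(H^{-1}B)\le1$, the non-strict form of the convergence condition for the SCSP method [7].

## 3. Numerical example

The following test problem can be evaluated in closed form, so no machine computation is involved.

**Example 1** ([2], [6, Example 1]). Let $\eta=1/(m+1)$, $V=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{m\times m}$ and $L=I\otimes V+V\otimes I$. Take

$$W=L+(3-\sqrt3)\eta I,\qquad T=L+(3+\sqrt3)\eta I.$$

The extreme eigenvalues of $L$ are $\ell=4-4\cos\pi\eta$ and $8-\ell$. The matrices in (2.6) are

$$2\omega L+(6\omega+2\sqrt3)\eta I\qquad\text{and}\qquad 2L+(6-2\sqrt3\,\omega)\eta I.$$

By Theorem 2.6, the method converges for every $\alpha>0$ exactly when

$$0<\omega\le\sqrt3+\frac{\ell}{\sqrt3\,\eta}.$$

On every grid, this range contains the value $\omega=0.6$ used in the experiments of [6].

Those experiments have $m\ge16$. Then $\ell\le2\pi^2\eta^2<0.07$ and $\lambda_{\min}<\sigma_{\min}<0.35$, so

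$$p+q=(\omega+1)(8-2\ell)>0.7(\omega+1)>2r.$$

Each condition of Theorem 2.3 implies $p+q\le2r$. Hence no $\omega>0$ satisfies any of them on these grids, whereas Theorem 2.6 accounts for the convergence observed in [6].

## 4. Conclusions

For the systems (1.1), the convergence theorem of Zeng and Ma follows from the eigenvalue formula (2.3) and a comparison of three affine functions of $\omega$. The same functions give their comparison theorem, for positive definite $W$, and their quasi-optimal parameter. The condition $|s|\le h$ on which the proof rests cannot be weakened: it is equivalent to convergence for all positive shifts.
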